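\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,thmtools,thm-restate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ll}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dep}{\mathrm{depth}}

\title{The bit complexity of linear systems and linear programs\\ of low treewidth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear system of low treewidth can be solved with a linear number of field operations. Over the rationals, however, the numbers involved have linearly many digits, and for ill-conditioned systems rounding them destroys the answer. We show how to avoid paying for these digits at every operation. Suppose the input has $L$-bit integer entries, its matrix has $n$ rows and columns, and a tree decomposition of width $k$ of its bipartite graph is given. We obtain deterministic algorithms for:
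\begin{enumerate}[--]
\item computing every coordinate of a solution of $Ax=b$ with \emph{relative} error $2^{-p}$, and hence all signs and zeros exactly, in $\Oh(k^7\cdot (n(L+p))^{1+\delta})$ bit operations for any fixed $\delta>0$;
\item solving a linear program exactly in $k^{\Oh(1)}\cdot\Ot(n^2L^2)$ bit operations.
\end{enumerate}
Neither bound involves a condition number. To our knowledge, the previous worst-case bounds were respectively quadratic and cubic in $n$, even for constant $k$. For polylogarithmic $k$ and $L$, the second bound is optimal up to polylogarithmic factors if the solution must be written out in binary. Whether feasibility alone can be decided in almost linear time remains open.
\end{abstract}

\section{Introduction}\label{sec:intro}

Treewidth measures how well a graph can be taken apart along small separators. It is best known as a tool against NP-hardness, but it also speeds up problems that already have polynomial-time algorithms. Fomin, Lokshtanov, Pilipczuk, Saurabh and Wrochna~\cite{FLPSW} proposed to look systematically for \emph{fully polynomial} algorithms, whose running time is polynomial in the width $k$ and close to linear in the size $n$. They showed that a linear system over any field can be solved with $\Oh(k^3\cdot n)$ field operations, and they asked whether linear programming admits a similar algorithm.

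Over a small finite field, the number of field operations is an accurate measure of time. Over the rationals it is not. Consider the bidiagonal system
\[
x_0=0,\qquad 4x_{i+1}=x_i+1\quad(0\le i<m),\qquad x_{i+1}=4x_i-1\quad(m\le i<2m).
\]
Its solution rises to $x_m=(1-4^{-m})/3$ and returns to $x_{2m}=0$. Written exactly, it occupies $\Theta(m^2)$ bits. Rounding does not help, because an error in $x_m$ is multiplied by $4^m$ before it reaches $x_{2m}$. Thus substitution takes quadratic time in exact and in floating-point arithmetic alike, even if we only want the signs of the coordinates.

This suggests that one must pay, at every coordinate, either for the length of the exact solution or for the logarithm of the condition number. We prove that for matrices of low treewidth neither payment is necessary.

\paragraph*{Our contribution.}
Let $G_A$ be the bipartite graph whose vertices are the rows and columns of a matrix $A$ and whose edges are its non-zero entries. Throughout, $n$ is the number of rows plus the number of columns. Our main result gives $p$ correct significant bits of every coordinate, however small the coordinate is.

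\begin{restatable}{theorem}{thmsys}\label{thm:sys}
Fix $\delta>0$. Suppose we are given a matrix $A$ and a vector $b$ with $L$-bit integer entries, a tree decomposition of $G_A$ of width $k$, and a positive integer $p$. In $\Oh(k^7\cdot(n(L+p))^{1+\delta})$ bit operations, one can deterministically either conclude that $Ax=b$ has no solution, or compute floating-point numbers $\tilde x_i$ such that some solution $x$ satisfies
\[|\tilde x_i-x_i|\le 2^{-p}|x_i|\qquad\text{for every } i.\]
\end{restatable}

The matrix may be rectangular, singular or arbitrarily ill-conditioned. We are not aware of an earlier subquadratic bound even for tridiagonal matrices. Here are two consequences.

\begin{corollary}\label{cor:apps}
Fix $\delta>0$, and let all data be $L$-bit integers.
\begin{enumerate}[(a)]
\item Given $x_1,\dots,x_k$ and a recurrence $a_{i,0}x_i=\sum_{j=1}^k a_{i,j}x_{i-j}$ with all $a_{i,0}\neq0$, the first $n$ terms can be computed with relative error $2^{-p}$ in $\Oh(k^7\cdot(n(L+p))^{1+\delta})$ bit operations.
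\item Given a linear program $\min\{\ip{c}{x}: Ax=b,\ x\ge0\}$, a tree decomposition of $G_A$ of width $k$, and a basis, one can test exactly whether the basis is primal and dual feasible in $\Oh(k^7\cdot(nL)^{1+\delta})$ bit operations.
\end{enumerate}
\end{corollary}

The idea behind Theorem~\ref{thm:sys} is as follows. A small part of the system receives from the rest a vector of $\Oh(k)$ very long numbers. However, it only evaluates linear forms with short coefficients on this vector. Simultaneous Diophantine approximation replaces the vector by a short object on which all such forms have almost the same values. We do this at every node of a balanced decomposition, so each node works with numbers whose length is proportional to the size of its own subtree.

We then turn to linear programming.

\begin{restatable}{theorem}{thmlp}\label{thm:lp}
Suppose we are given a linear program $\min\{\ip{c}{x}: Ax=b,\ x\ge0\}$ with $L$-bit integer data and a tree decomposition of $G_A$ of width $k$. In $k^{\Oh(1)}\cdot\Ot(n^2L^2)$ bit operations, one can deterministically decide whether the program is infeasible or unbounded, and otherwise compute exact rational optimal primal and dual solutions.
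\end{restatable}

The only solution of $x_1=1$, $x_{i+1}=3x_i$ has $\Theta(n^2)$ bits. Hence for polylogarithmic $k$ and $L$, Theorem~\ref{thm:lp} is optimal up to polylogarithmic factors among algorithms that write the solution in binary. We stress that this does not settle the question of~\cite{FLPSW} when only the optimal value or an optimal basis is required.

In both theorems the decomposition may be computed by the approximation algorithm of~\cite{FLPSW}, at the price of a larger exponent of $k$.

\paragraph*{Related work on linear systems.}
The bound of~\cite{FLPSW} was improved to $\Oh(k^2n)$ by F\"urer, Hoppen and Trevisan~\cite{FHT}. Solomonik~\cite{Solomonik} obtained implicit factorizations in $\Oh(k^{\omega-1}n)$ operations, where $\omega$ is the matrix multiplication exponent. These works count field operations. Exact methods over the rationals, such as fraction-free elimination~\cite{Bareiss} and lifting~\cite{Dixon}, produce the entire solution and so need quadratic time in the worst case.

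Numerical methods usually give a normwise guarantee at a cost that grows with the logarithm of the condition number; see Kelner~\cite{Kelner} for a recent bound for general sparse matrices. In our setting this logarithm can be $\Theta(nL)$. Entrywise accuracy is known for classes in which cancellation can be avoided, such as Laplacians and suitably parameterized totally nonnegative matrices~\cite{DDHK,GY}.

Our main tool is the decomposition of a vector due to Frank and Tardos~\cite{FT}, who used it to preserve the signs of short linear forms. We also keep track of magnitudes, and we apply it recursively. This is affordable because lattice reduction~\cite{LLL} can be performed in time almost linear in the bit length~\cite{NSV,NS}.

\paragraph*{Related work on linear programming.}
The closest earlier result is due to Dong, Lee and Ye~\cite{DLY}; see also Gu and Song~\cite{GS}. Their randomized interior point method reaches accuracy $\varepsilon$ in $\Ot(k^2n\log(1/\varepsilon))$ arithmetic operations, where $k$ refers to the graph on the rows of $A$. An exact solution may require $\log(1/\varepsilon)=\Theta(nL)$. A direct implementation then performs quadratically many operations on numbers of linear length, which is cubic in $n$. The bit complexity of general interior point methods is studied in~\cite{GPV}. Near-linear operation counts that are independent of the data are known for bounded treedepth~\cite{CEHRW}. Strongly polynomial algorithms of high degree have recently been announced for all linear programs; see~\cite{SP} and the work of OpenAI cited there.

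Our algorithm is a long-step barrier method with a standard rounding step at the end (cf.~\cite{Ye}). The idea of updating the iterate lazily along the decomposition comes from~\cite{DLY}. We implement it by a nested form of majorization--minimization (cf.~\cite{Mairal}), which needs neither sketching nor high precision. Choosing pivots according to the current scaling goes back at least to Vavasis~\cite{Vavasis}.

\paragraph*{Outline.}
Section~\ref{sec:prelims} fixes conventions and states the results we cite. Section~\ref{sec:gauss} describes the elimination procedure shared by both algorithms. Theorems~\ref{thm:sys} and~\ref{thm:lp} are proved in Sections~\ref{sec:sys} and~\ref{sec:lp}, which are independent of each other. Section~\ref{sec:concl} lists open problems.

\section{Preliminaries}\label{sec:prelims}

\paragraph*{Notation.}
We write $M[I,J]$ for a submatrix, with a dot standing for all rows, and $x_J$ for a subvector. An unmarked norm is Euclidean. A \emph{floating-point number} is a number $a2^e$ with the integers $a$ and $e$ stored in binary. We write $\alpha\approx_\varepsilon\gamma$ if $\alpha=e^t\gamma$ for some $|t|\le\varepsilon$; in particular, $\alpha=0$ if and only if $\gamma=0$. The notation $\Ot$ hides factors polylogarithmic in $n$, $L$ and $p$.

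\paragraph*{Arithmetic.}
Time means bit operations on a random access machine. Multiplication, division and greatest common divisors of integers take time linear in their length, up to logarithmic factors~\cite{GG}. Gaussian elimination and back substitution on an $\Oh(d)\times\Oh(d)$ integer matrix take $\Oh(d^3)$ operations on numbers of the length of its minors~\cite{Bareiss}. We use lattice reduction in the following form.

\begin{theorem}[Neumaier and Stehl\'e~\cite{NS}]\label{thm:lll}
Fix $\delta>0$. Given a nonsingular $r\times r$ integer matrix $B$ whose columns have norm at most $2^\ell$, one can deterministically find in time $\Oh(r^{4+\delta}\ell^{1+\delta})$ a non-zero vector of the lattice $B\Z^r$ of norm at most $2^r|\det B|^{1/r}$.
\end{theorem}

\paragraph*{Tree decompositions.}
A tree decomposition of a graph assigns a \emph{bag} of vertices to each node of a tree. Every edge must lie in some bag, and the bags containing any given vertex must form a non-empty subtree. The \emph{width} is the largest bag size minus one. As usual, input decompositions have $\Oh(n)$ nodes, and $1\le k\le n$.

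\begin{lemma}\label{lem:balance}
A tree decomposition of width $k$ of an $n$-vertex graph can be turned in time $\Ot(kn)$ into a rooted one with $\Oh(n/k)$ nodes, depth $\Oh(\log n)$, at most two children per node, and bags of size $\Oh(k)$.
\end{lemma}
\begin{proof}
Root the tree and make it binary by duplicating bags. Charge each vertex to its topmost bag. Going bottom-up, cut off a connected cluster of nodes whenever its charge reaches $k$. This gives at most $n/k+1$ clusters, each of charge $\Oh(k)$. A vertex in a bag of a cluster is charged to the cluster or lies in its top bag. Contracting the clusters therefore gives a decomposition with bags of size $\Oh(k)$ on a tree $T$ with $t=\Oh(n/k)$ nodes.

By a theorem of Bodlaender and Hagerup~\cite{BH}, the graph $T$, having treewidth at most $1$, has a rooted binary tree decomposition of width at most $5$ and depth $\Oh(\log t)$, computable with $\Oh(t)$ operations. Replace each node of $T$ in these bags by the contents of its own bag.
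\end{proof}

\section{Gaussian elimination}\label{sec:gauss}

In this section we parameterize the kernel of a matrix by small linear maps placed on a balanced tree.

\subsection{Layouts}

\begin{definition}
A \emph{layout} of a matrix $M$ is a rooted tree, in which every inner node has two children, together with an assignment of the columns to the leaves. Let $E_v$ be the set of columns below a node $v$. A non-zero row is \emph{closed} at $v$ if its support is contained in $E_v$, and \emph{open} at $v$ if its support meets both $E_v$ and its complement. The layout has \emph{width} $d$ if at most $d$ rows are open at each node, and each leaf holds at most $d$ columns, whose non-zero entries lie in at most $d$ rows.
\end{definition}

The next lemma is a version of the vertex splitting of~\cite{AY,FLPSW}.

\begin{lemma}\label{lem:layout}
Given $A$ and a tree decomposition of $G_A$ of width $k$, one can construct in time $\Ot(knL)$ a matrix $M$ with $\Oh(n)$ columns and a layout of width $\Oh(k)$, depth $\Oh(\log n)$ and $\Oh(n/k)$ nodes. The non-zero entries of $M$ are entries of $A$ or $\pm1$. The vectors of $\ker M$ are obtained from those of $\ker A$ by repeating coordinates in a fixed pattern.
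\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:balance}. For every node $t$ and every column $j$ in its bag $B_t$, create a variable $x_{j,t}$. For adjacent nodes $t,t'$ and each column $j\in B_t\cap B_{t'}$, add the equation $x_{j,t}=x_{j,t'}$. In row $i$ of $A$, replace each occurring variable $x_j$ by $x_{j,t}$ for some $t$ with $i,j\in B_t$. The resulting matrix has the required kernel.

Attach to each node $t$ a new leaf holding the variables $x_{j,t}$. If $t$ now has three children, join its two old children under a new node; if it has only the new leaf, identify it with this leaf. A row that meets the leaf of $t$, or is open at $t$, is either a row of $A$ belonging to $B_t$, or an equation created for a tree edge incident to $t$. There are $\Oh(k)$ such rows. At most twice as many are open at a new inner node.
\end{proof}

For a matrix with $L$-bit entries and a layout of width $d\ge2$, put
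\[H_v=(|E_v|+d)(L+\lceil\log_2d\rceil).\]
Each column has at most $d$ non-zero entries. By Hadamard's inequality, all minors of $M[\cdot,E_v]$ therefore have absolute value at most $2^{H_v}$. For the layout of Lemma~\ref{lem:layout} we have
\begin{equation}\label{eq:sumH}
\textstyle\sum_vH_v=\Ot(nL).
\end{equation}

\subsection{Parameterizing the kernel}

A \emph{network} on a layout specifies, for every node $v$, a partition of a set of columns $C_v$ into $P_v,R_v,F_v$, and two matrices $X_v,Y_v$. At a leaf $C_v=E_v$. At an inner node, $C_v$ is the union of the sets $R_w$ of its children. We require $|R_v|\le d$, and $R_v=\emptyset$ at the root. The \emph{local map} $\Lambda_v$ sends a \emph{state} $z\in\R^{R_v}$ and a \emph{parameter} $u\in\R^{F_v}$ to the vector $y\in\R^{C_v}$ given by
\[
y_{F_v}=u,\qquad y_{R_v}=z-Y_vu,\qquad y_{P_v}=X_v\,y_{R_v\cup F_v}.
\]
A state at $v$ and parameters at all nodes of its subtree \emph{generate} a vector $x\in\R^{E_v}$. To obtain it, apply the local maps top-down, passing $y_{R_w}$ to each child $w$ as its state; at a leaf, $y$ is the corresponding part of $x$. Conversely, the states and parameters can be \emph{read off} from $x$ bottom-up, using
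\begin{equation}\label{eq:read}
u=y_{F_v},\qquad z=y_{R_v}+Y_vy_{F_v}.
\end{equation}

We construct a network by multifrontal elimination~\cite{DR}. The weights in the next lemma are needed only in Section~\ref{sec:lp}.

\begin{lemma}\label{lem:elim}
Let $M$ be an integer matrix with a layout of width $d$. Let each column $j$ have a weight $\xi_j$ that is a power of two with a polynomially bounded exponent. In time $\Ot(d^4\sum_vH_v)$ one can compute a network with the following properties.
\begin{enumerate}[(a)]
\item The vectors generated at the root are exactly those of $\ker M$.
\item If all parameters in the subtree of $v$ are zero, then a state $z$ generates $x=Z_vz$, where $Z_v$ is an integer matrix divided by an integer, and all these integers have absolute value at most $2^{H_v}$. Moreover, $x_{C_v}=\Lambda_v(z,0)$.
\item Each of $X_v,Y_v$ is an integer matrix divided by an integer, all with $\Oh(dH_v)$ bits.
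\item $|X_v[i,j]|\,\xi_j/\xi_i\le4^d$ and $|Y_v[i,j]|\,\xi_j/\xi_i\le4^d$ for all $i,j$.
\end{enumerate}
\end{lemma}
\begin{proof}
We eliminate in a matrix $\Phi$ with at most $2d$ columns by the following rule. Go through the rows. In each non-zero row $i$, take as the pivot an entry maximizing $|\Phi[i,j]|\,\xi_j$, and clear its column in the later rows. If $J$ is the set of pivot columns and $\bar J$ its complement, then $\Phi[\cdot,\bar J]=\Phi[\cdot,J]\,Y$ for a unique $Y$. Scale the columns by their weights and divide each pivot row by its pivot. The pivot rows then have entries of absolute value at most $1$ and are unit triangular on $J$. Back substitution gives $|Y[i,j]|\,\xi_j/\xi_i\le2^{|J|}\le4^d$.

We proceed bottom-up and maintain the following invariant. The vectors generated at $v$ are exactly those annihilated by the rows closed at $v$, and there is a matrix $S_v$, supported on the open rows, such that $M[\cdot,E_v]\,x=S_vz$ whenever $x$ is generated from the state $z$.

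At a leaf let $\Phi=M[\cdot,E_v]$. At a node with children $w,w'$ let $\Phi=[S_w\ S_{w'}]$. In both cases $\Phi$ has at most $2d$ non-zero rows, and $M[\cdot,E_v]\,x=\Phi y$, where $y=x$ at a leaf and $y$ consists of the states of the children otherwise.

Eliminate in the rows of $\Phi$ that are closed at $v$, and let $P_v$ be the set of pivot columns. These rows annihilate $y$ if and only if $y_{P_v}=X_v\,y_{C_v\setminus P_v}$, which defines $X_v$. For such $y$ we have $\Phi y=\Phi'y_{C_v\setminus P_v}$, where
\[\Phi'=\Phi[\cdot,C_v\setminus P_v]+\Phi[\cdot,P_v]X_v\]
is supported on the open rows. Eliminate in $\Phi'$. Let $R_v$ be the set of pivot columns, let $F_v$ contain the other columns, and define $Y_v$ by $\Phi'[\cdot,F_v]=\Phi'[\cdot,R_v]Y_v$. Then $|R_v|$ is at most the number of open rows, and $\Phi\Lambda_v(z,u)=\Phi'[\cdot,R_v]\,z$. So the invariant holds with $S_v=\Phi'[\cdot,R_v]$. This proves (a) and (d).

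For (b), let $P$ and $F$ be the unions of the sets $P_w$ and $F_w$ over the subtree of $v$. The sets $P,R_v,F$ partition $E_v$. A bottom-up induction using~\eqref{eq:read} shows that a generated vector $x$ has all parameters zero if and only if $x_F=0$, and that in this case $x_{C_v}=\Lambda_v(z,0)$ and $x_{R_v}=z$. In particular, no non-zero generated vector is supported on $P$. Hence $M[I,P]$ is square and nonsingular for some set $I$ of closed rows, and
\[x_P=-M[I,P]^{-1}M[I,R_v]\,z.\]
Now (b) follows from Cramer's rule.

Finally, $S_v=M[\cdot,E_v]Z_v$. So after reduction to lowest terms, $S_v$ has a common denominator and numerators with $\Oh(H_v)$ bits. The same is therefore true of $\Phi$. The two eliminations at $v$ amount to one elimination in $\Phi$, with the closed rows first. This gives (c) and a cost of $\Ot(d^4H_v)$ at $v$.
\end{proof}

\section{Linear systems}\label{sec:sys}

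This section proves our main theorem.

\thmsys*

Lemma~\ref{lem:elim} is fast because the numbers at a node depend only on its subtree. The states on the way down depend on the whole system, so we cannot afford to write them out. We represent them as follows.

\begin{definition}
A \emph{list} in dimension $r$ is a sequence $\Ll=((\lambda_1,g_1),\dots,(\lambda_m,g_m))$ with $\lambda_j>0$ and $g_j\in\Z^r$. Its \emph{value} at $a\in\mathbb Q^r$ is $\Ll(a)=\lambda_j\ip{a}{g_j}$, where $j$ is the least index with $\ip{a}{g_j}\ne0$. If there is no such index, then $\Ll(a)=0$.
\end{definition}

The value is not linear in $a$, but $\Ll(\gamma a)=\gamma\Ll(a)$ for every rational $\gamma$. Fix $\varepsilon=2^{-\ell}$ with $\ell\ge1$. The multipliers $\lambda_j$ are stored as floating-point numbers with $\ell+\Oh(\log d)$ significant bits. Their exponents will be polynomially bounded.

The next lemma is the construction of Frank and Tardos~\cite{FT}, with the multipliers retained.

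\begin{lemma}\label{lem:ft}
Let $z\in\Z^r$, $r\le d$, have $\beta$-bit entries. Let $H\ge d$ be an integer and put $\beta'=d(H+\ell)$. In time $\Oh(d^{5+\delta}(\beta+\beta')^{1+\delta})$ one can compute a list $\Ll$ with at most $r$ terms, whose vectors have $\Oh(\beta')$-bit entries, such that
\[\Ll(a)\approx_\varepsilon\ip{a}{z}\qquad\text{for all }a\in\Z^r\text{ with }\|a\|_\infty\le2^H.\]
\end{lemma}
\begin{proof}
If $z=0$, return the empty list. Otherwise put $m=\|z\|_\infty$, $Q=4d2^H/\varepsilon$ and $Q'=(2^{r+1}Q)^{r+1}$. The vectors
\[\big(Q'(qz-mg),\ mq\big),\qquad q\in\Z,\ g\in\Z^r,\]
form a lattice of determinant $m^{r+1}(Q')^r$. Theorem~\ref{thm:lll} finds a non-zero vector in it of norm at most $2^{r+1}m(Q')^{r/(r+1)}=mQ'/Q$. Thus we obtain $q$ and $g$, not both zero, such that $|q|\le Q'$ and
\[z'=qz-mg\qquad\text{satisfies}\qquad\|z'\|_\infty\le m/Q<m.\]
The last inequality excludes $q=0$, so after a change of signs $q>0$. It also gives $\|g\|_\infty\le q$, so $g$ has $\Oh(\beta')$-bit entries. If $z_i\in\{0,m,-m\}$, then $z'_i$ is a multiple of $m$ and hence zero. So $z'$ has strictly smaller support than $z$.

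Let $a$ be as in the statement. Then $|\ip{a}{z'}|\le d2^Hm/Q=\varepsilon m/4$, and
\[q\ip{a}{z}=m\ip{a}{g}+\ip{a}{z'}.\]
If the integer $\ip{a}{g}$ is non-zero, then $\ip{a}{z}\approx_{\varepsilon/2}(m/q)\ip{a}{g}$. If it is zero, then $\ip{a}{z}=\ip{a}{z'}/q$ exactly. We therefore return the term $(m/q,g)$, followed by the list for $z'$ with its multipliers divided by $q$. With exact multipliers this list has accuracy $\varepsilon/2$, and computing them in floating point adds at most $\varepsilon/2$. There are at most $r$ rounds, each dominated by one lattice reduction with $\Oh(\beta+\beta')$-bit entries.
\end{proof}

The length of the output does not depend on $\beta$. The next lemma shows that the number of terms can be kept bounded as well, so the operation can be iterated.

\begin{lemma}\label{lem:shorten}
Let $\Ll$ be a list in dimension $r\le d$ with at most $d$ terms, whose vectors have $\beta$-bit entries. Let $H$ and $\beta'$ be as in Lemma~\ref{lem:ft}. In time $\Ot(d^{6+\delta}(\beta+\beta')^{1+\delta})$ one can compute a list $\Ll'$ with at most $d$ terms, whose vectors have $\Oh(\beta')$-bit entries, such that $\Ll'(a)\approx_{2\varepsilon}\Ll(a)$ for all $a\in\Z^r$ with $\|a\|_\infty\le2^H$.
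\end{lemma}
\begin{proof}
Replace each term $(\lambda_j,g_j)$ by the list that Lemma~\ref{lem:ft} produces for $g_j$, with its multipliers multiplied by $\lambda_j$ and rounded. Concatenate these blocks in order. If $\ip{a}{g_j}=0$, then the $j$-th block has value zero at $a$, so $a$ is orthogonal to all its vectors. Otherwise the block has value $\approx_{2\varepsilon}\lambda_j\ip{a}{g_j}$. Hence the concatenation has value $\approx_{2\varepsilon}\Ll(a)$.

Now delete every term whose vector is spanned by the vectors before it. Such a vector is never the first to have a non-zero product with $a$, so no value changes. At most $r$ terms remain. Finding them among at most $d^2$ vectors takes $\Oh(d^4)$ operations on $\Oh(d\beta')$-bit numbers.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sys}]
Append the column $-b$ to $A$, call its variable $\tau$, and put it in every bag. Apply Lemma~\ref{lem:layout}, and let $v_0$ be the root of the layout. Add a variable $\tau'$ and a row equating it with a copy of $\tau$. Add a new root whose children are $v_0$ and a leaf holding $\tau'$. The width is still $d=\Oh(k)$, and solutions of $Ax=b$ correspond to kernel vectors with $\tau'=1$. Apply Lemma~\ref{lem:elim} with unit weights.

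At the new leaf the only row is open, so its state is the value of $\tau'$. Hence $\tau'$ is a linear function of the parameter at the root alone. If this function is zero, the system has no solution. Otherwise take as this parameter a multiple of a unit vector that gives $\tau'=1$, and set all other parameters to zero. Let $x$ be the generated vector. We compute the state $z$ of $v_0$ exactly; by Lemma~\ref{lem:elim}(c), it is an integer vector divided by a positive integer, all with $\Oh(dH_{v_0})$ bits.

For $i\in E_v$, let $a_{v,i}$ be row $i$ of $Z_v$. By Lemma~\ref{lem:elim}(b), it is a rational multiple of an integer vector with entries of absolute value at most $2^{H_v}$. For each node $v$ in the subtree of $v_0$ we compute a list $\Ll_v$ with at most $d$ terms, whose vectors have $\Oh(d(H_v+\ell))$-bit entries, such that
\begin{equation}\label{eq:inv}
\Ll_v(a_{v,i})\approx_{3\varepsilon\cdot\dep(v)}x_i\qquad\text{for all }i\in E_v.
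\end{equation}
At $v_0$ we use the one-term list that represents $z$, with a rounded multiplier.

Let $w$ be a child of $v$. With zero parameters, the state of $w$ is a linear function of the state of $v$. By Lemma~\ref{lem:elim}(b), this function has a matrix $T/\gamma$, where $\gamma>0$ and the entries of $T$ are integers with $\Oh(H_v)$ bits. We obtain it from $\Lambda_v(\cdot,0)$. For $i\in E_w$ we have $a_{v,i}=a_{w,i}T/\gamma$. Replace each term $(\lambda,g)$ of $\Ll_v$ by $(\lambda/\gamma,Tg)$. Since $\ip{a_{w,i}}{Tg}=\gamma\ip{a_{v,i}}{g}$, the value of the new list at $a_{w,i}$ equals $\Ll_v(a_{v,i})$. Round its multipliers, and apply Lemma~\ref{lem:shorten} with $H=H_w$. By homogeneity, the resulting list $\Ll_w$ satisfies~\eqref{eq:inv}.

At a leaf $v$ the matrix $Z_v$ is known explicitly, and we output the rounded values $\Ll_v(a_{v,i})$. With $\ell=p+\Oh(\log\log n)$, their relative error is at most $2^{-p}$.

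The work at a node $v$ is $\Ot(d^{6+\delta}(d(H_v+\ell))^{1+\delta})$. By~\eqref{eq:sumH}, the total is $\Ot(k^{7+2\delta}(n(L+p))^{1+\delta})$. As $k\le n$, the theorem follows by rescaling $\delta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:apps}]
The recurrence in (a) is a nonsingular banded system with an evident path decomposition of width $\Oh(k)$. For a basis $J$ in (b), we need the signs of the solution of $A[\cdot,J]\,x_J=b$, and the signs of $s$ in the solution of $A^Ty+s=c$, $s_J=0$. Both systems have unique solutions and inherit decompositions of width $\Oh(k)$. Apply Theorem~\ref{thm:sys} with $p=1$.
\end{proof}

\section{Linear programming}\label{sec:lp}

We now prove our second theorem.

\thmlp*

The algorithm runs in $\Ot(nL)$ phases. Between phases it remembers only a few leading digits of each coordinate. Each phase uses Lemma~\ref{lem:elim} to rebuild, from the exact input, a short description of the feasible set at the current scale.

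\subsection{Central points}

It suffices to find a solution of a system $Ax=b$, $x\ge0$, or to decide that there is none. Indeed, optimal primal-dual pairs are the nonnegative solutions of
\[Ax=b,\qquad A^T(y^+-y^-)+s=c,\qquad\ip{c}{x}=\ip{b}{y^+-y^-}.\]
A decomposition of width $\Oh(k)$ for this system is obtained by replacing each row and column of $A$ by its three counterparts and putting the last equation in every bag. If the system has no solution, a second feasibility test distinguishes infeasible programs from unbounded ones.

So consider $Ax=b$, $x\ge0$. The matrix $[A\mid-b\mid b-A\mathbf 1]$ has the all-ones vector $\mathbf 1$ in its kernel. Put its last two columns in every bag and apply Lemma~\ref{lem:layout}. We get a matrix $M$ with $N=\Oh(n)$ columns and a layout of width $d=\Oh(k)$. Let $W=\ker M$, and let $\tau$ and $o$ be copies of the two added columns, in this order. Put
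\[B=\{i:\ y_i>0\text{ for some }y\in W\text{ with }y\ge0,\ y_o=0\}.\]
The system is feasible if and only if $\tau\in B$. In that case any nonnegative vector of $W$ with support $B$ yields a solution after division by its coordinate $\tau$. Let $\Delta=2^{H_{\mathrm{root}}}$. This number bounds all minors of $M$, and $\log\Delta=\Ot(nL)$.

For $t\ge1$, let $c^t$ be the vector with entry $t$ at $o$ and $1$ elsewhere. A positive vector $x\in W$ is \emph{$t$-central} if some $s\in c^t+W^\perp$ satisfies $\frac12\le x_is_i\le2$ for all $i$. The vector $\mathbf 1$ is $1$-central. A $t$-central vector satisfies
\begin{equation}\label{eq:gap}
\ip{c^t}{x}=\ip{s}{x}\le2N.
\end{equation}
Also $s_i\le\ip{s}{\mathbf 1}\le N+t$, so all its entries lie between $1/(2N+2t)$ and $2N$.

\begin{lemma}\label{lem:end}
Let $x$ be $t$-central. Then $x_i\ge1/(2N\Delta)$ for $i\in B$. Moreover, some $x'\in W$ supported on $B$ satisfies $\|x-x'\|_\infty\le2N\Delta/t$.
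\end{lemma}
\begin{proof}
By Cramer's rule, the cone $W\cap\R_{\ge0}^N$ is generated by integer vectors with entries at most $\Delta$. For $i\in B$, some generator $y$ has $y_o=0$ and $y_i\ge1$. Hence $s_i\le\ip{s}{y}=\ip{c^t}{y}\le N\Delta$, which gives the first claim.

Write $x$ as a nonnegative combination of generators, and let $x'$ be the contribution of those with $y_o=0$. The coefficients of the others sum to at most $x_o$, and $x_o\le2N/t$ by~\eqref{eq:gap}.
\end{proof}

\subsection{Rounded networks}

Let $h=\Theta(\log n)$ exceed the depth of the layout. Let $\beta=Cdh$ for a large constant $C$. Below, $K$ denotes a quantity bounded by $2^{\Oh(dh)}$, where the implied constant does not depend on $C$ and may change from line to line. In particular, $K$ absorbs polynomials in $n$.

Given weights $\xi$, let $\Xi$ be the diagonal matrix with entries $\xi_j$. Compute the network of Lemma~\ref{lem:elim} and multiply each entry $[i,j]$ of $X_v$ and $Y_v$ by $\xi_j/\xi_i$. This \emph{scaled network} generates $\Xi^{-1}W$. Truncating its entries to $\beta$ binary places gives the \emph{rounded network}, which generates a subspace $U$. The construction takes time $k^{\Oh(1)}\cdot\Ot(nL)$.

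By Lemma~\ref{lem:elim}(d), the local maps of both networks and their left inverses~\eqref{eq:read} have norm $2^{\Oh(d)}$. Hence generating and reading off are linear maps of norm at most $K$, and the corresponding maps of the two networks differ by at most $K2^{-\beta}$. It follows that:
\begin{equation}\label{eq:close}
\text{every unit vector in one of $U$ and $\Xi^{-1}W$ is within $K2^{-\beta}$ of the other subspace.}
\end{equation}
The same holds for the orthogonal complements. Indeed, by~\eqref{eq:close}, a unit vector orthogonal to one subspace has a projection of length at most $K2^{-\beta}$ on the other.

\subsection{Recentering}

Put $\rho=1000N$, and let $[y]$ be the point of the interval $[1/\rho,\rho]$ nearest to a real number $y$. Let $\varphi\colon\R\to\R$ be the convex function that equals $-\ln y$ on this interval and satisfies $\varphi''(y)=[y]^{-2}$ everywhere. Given a vector $c$, put $f_i(y)=c_iy+\varphi(y)$ and $f(x)=\sum_if_i(x_i)$.

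\begin{lemma}\label{lem:center}
Let $U$ be generated by a rounded network, and let $c$ be a vector of powers of two with $\|c\|_1\le5N$. Suppose $x^0\in U\cap[\frac12,3]^N$ is given by dyadic parameters with $(dh)^{\Oh(1)}$ bits, and $f(x^0)-\inf_Uf\le18N$. Then in time $k^{\Oh(1)}\cdot\Ot(n)$ one can compute, up to error $2^{-\beta}$, a vector $x\in U$ such that some $g\in U^\perp$ satisfies
\[[x_i]\cdot|f_i'(x_i)-g_i|\le\tfrac14\qquad\text{for all }i.\]
\end{lemma}
\begin{proof}
We regard each coordinate $i$ as an additional node, which is a child of its leaf and has state $x_i$. All depths are now at most $h$. For a node $v$ that is not a coordinate, call a tuple $y=(y_w)$ of states of its children \emph{admissible for $z$} if $y=\Lambda_v(z,u)$ for some $u$.

\paragraph*{Models.}
Each node $v$ stores a state $\bar z_v$, called its \emph{anchor}. Anchors of different nodes need not be consistent. Together they determine a Euclidean norm $\|\cdot\|_v$ and a quadratic function $m_v$ on the states of each node. Put $\alpha_v=h+2-\dep(v)\ge2$. For a coordinate $i$, let $\omega_i=1/[\bar z_i]$ and
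\[
\|z\|_i=\omega_i|z|,\qquad m_i(z)=f_i(\bar z_i)+f_i'(\bar z_i)(z-\bar z_i)+\alpha_i\|z-\bar z_i\|_i^2.
\]
For any other node, with minima over the tuples admissible for $z$, let
\[
\|z\|_v^2=\min_y\sum_w\|y_w\|_w^2,\qquad m_v(z)=\|z-\bar z_v\|_v^2+\min_y\sum_wm_w(y_w).
\]
Denote the last minimizer by $y^*(z)$. The term $\|z-\bar z_v\|_v^2$ is a deliberate overestimate: it disappears when the anchor is moved to $z$, and this will pay for the move.

By induction, the quadratic part of $m_v$ is $\alpha_v\|z\|_v^2$. Since siblings have the same $\alpha_w$, the linear part of the affine map $y^*$ is the minimizer in the definition of $\|z\|_v$. Hence
\begin{equation}\label{eq:lip}
\|y^*_w(z)-y^*_w(z')\|_w\le\|z-z'\|_v.
\end{equation}
Put $\theta=1/(500h^2)$ and $\kappa=6\theta h\le1/50$. If $\|z-\bar z_i\|_i\le\kappa$, then $f_i''\le2\omega_i^2$ between $\bar z_i$ and $z$, and so
\begin{equation}\label{eq:major}
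f_i(z)\le m_i(z)-\|z-\bar z_i\|_i^2.
\end{equation}

Call a state $z$ of $v$ \emph{near} if $\|z-\bar z_v\|_v\le6\theta\cdot\dep(v)$. Every coordinate is \emph{settled}. Another node $v$ is \emph{settled} if each child $w$ is settled and $\|y_w^*(\bar z_v)-\bar z_w\|_w\le5\theta$.

\begin{claim}\label{cl:lower}
Suppose $v$ is settled and $z$ is near. Generate $x\in\R^{E_v}$ from $z$ by choosing $y^*$ at every node. Then all the states encountered are near, and $m_v(z)\ge\sum_{i\in E_v}f_i(x_i)$.
\end{claim}
\begin{proof}
The first assertion follows top-down from~\eqref{eq:lip}. By definition $m_v(z)\ge\sum_im_i(x_i)$, and~\eqref{eq:major} applies to every term.
\end{proof}

\paragraph*{The procedure.}
The procedure $\textsc{Move}(v,z)$ is called on a settled node $v$ and a near state $z$. If $v$ is a coordinate, it sets $\bar z_v:=z$. Otherwise it performs the following steps, always using the current norms and models of the children.
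\begin{enumerate}
\item Set $y:=y^*(z)$.
\item For each child $w$ with $\|y_w-\bar z_w\|_w\ge\theta$, call $\textsc{Move}(w,y_w)$.
\item Let $D=\max_w\|y^*_w(z)-y_w\|_w$. If $D\le3\theta$, set $\bar z_v:=z$ and return. Otherwise set $y:=y+\min(1,3\theta/D)\,(y^*(z)-y)$ and go to step 2.
\end{enumerate}
We permit two kinds of inaccuracy. A test may go either way if its two sides differ by at most $\theta/10$. The tuple assigned to $y$ may be replaced by another admissible tuple within $\theta/10$ in every norm $\|\cdot\|_w$, provided that $\sum_wm_w(y_w)$ increases by at most $\theta^2/10$.

\begin{claim}\label{cl:move}
Suppose $v$ is settled, $z$ is near, and $\|z-\bar z_v\|_v\ge0.9\theta$. Then $\textsc{Move}(v,z)$ terminates and leaves $v$ settled. If it involves $\nu$ calls, including itself, then it decreases $m_v(z)$ by at least $(\nu/2+1/10)\theta^2$.
\end{claim}
\begin{proof}
For a coordinate, this follows from~\eqref{eq:major}. For other nodes we use induction.

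After step 1 every $y_w$ is near, by~\eqref{eq:lip}. After step 2 every $y_w$ is within $1.1\theta$ of its anchor. If step 3 returns, then every $y^*_w(z)$ is within $4.2\theta$ of its anchor, so $v$ is settled. Otherwise each $y_w$ moves by at most $3.1\theta$, and so remains near. Some $y_w$ moves by at least $2.8\theta$, which forces a call in the next execution of step 2. Thus all recursive calls satisfy the hypotheses of the claim.

Consider the sum $\Sigma=\sum_wm_w(y_w)$. After step 1 it is at most the old value of $m_v(z)$ minus $(0.81-0.1)\theta^2$. A recursive call involving $\nu'$ calls decreases $\Sigma$ by at least $(\nu'/2+1/10)\theta^2$. By convexity, the exact assignment in step 3 does not increase $\Sigma$. Its inaccuracy costs at most $\theta^2/10$, which we charge to the call that it forces. By Claim~\ref{cl:lower}, $\Sigma\ge\sum_{i\in E_v}\inf f_i>-\infty$, so the loop ends. At that point the new value of $m_v(z)$ is at most $\Sigma$. The total decrease is at least $(0.71+(\nu-1)/2)\theta^2$.
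\end{proof}

The algorithm sets all anchors to the states of $x^0$. It then visits the nodes other than coordinates bottom-up. At $v$ it runs steps 2 and 3, starting with $z=\bar z_v$ and $y=(\bar z_w)$. The argument of Claim~\ref{cl:move} shows inductively that this settles $v$, and that afterwards
\[m_v(\bar z_v)\le\sum_{i\in E_v}f_i(x_i^0)-\nu\theta^2/2,\]
where $\nu$ counts all calls made so far in the subtree of $v$. At the root, Claim~\ref{cl:lower} bounds the left-hand side from below by $\inf_Uf$. So there are at most $36N/\theta^2=\Oh(nh^4)$ calls, and hence $\Oh(nh^4)$ steps.

\paragraph*{The output.}
Let $x\in U$ be generated from the root as in Claim~\ref{cl:lower}, and write $z_v(x)$ for its state at $v$. Unfolding the definition of the models shows that $x$ minimizes over $U$ the function
\[\sum_im_i(x_i)+\sum_v\|z_v(x)-\bar z_v\|_v^2,\]
where $v$ ranges over the nodes other than coordinates.

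Equip $\R^{E_v}$ with the inner product $\sum_i\omega_i^2a_ib_i$. Let $r^v$ be the shortest vector generated at $v$ from the state $z_v(x)-\bar z_v$. Its length is $\|z_v(x)-\bar z_v\|_v\le\kappa$, so $\omega_i|r^v_i|\le\kappa$. It is orthogonal to all vectors generated from the zero state. Hence the derivative of the term of $v$ in a direction $e\in U$ is $2\sum_{i\in E_v}\omega_i^2r_i^ve_i$. By the optimality of $x$, the vector with entries
\[g_i=f_i'(\bar z_i)+2\alpha_i\omega_i^2(x_i-\bar z_i)+2\omega_i^2\sum_{v:\ i\in E_v}r_i^v\]
lies in $U^\perp$. It satisfies
\[|g_i-f_i'(x_i)|\le\big(2+2(h+2)+2h\big)\kappa\omega_i\le60\theta h^2\omega_i=0.12\,\omega_i.\]
Since $[x_i]\,\omega_i\le1+\kappa$, the required inequality follows.

\paragraph*{Precision.}
We store each tuple $y$ as $\Lambda_v(z,u)$ with a rounded dyadic $u$, so that it is exactly admissible. The local maps are dyadic, so each level of the tree adds only $\Oh(\beta)$ binary places to the states. For each node we keep approximations of the Gram matrix of $\|\cdot\|_v$ and of the linear coefficient of $m_v$; constant terms are never needed. These data are recomputed from the anchor and the data of the children, so their errors do not accumulate over time.

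The weights $\omega_i$ lie in $[1/\rho,\rho]$, and generating and reading off have norm at most $K$. Hence the Gram matrices have eigenvalues in $[1/K,K]$. The only matrix that we invert at $v$ is the Hessian of $\sum_wm_w(y_w)$ with respect to $u$. Its eigenvalues also lie in $[1/K,K]$, because $u$ is a subvector of $y$.

Suppose the computation has stayed within the permitted inaccuracies so far. It could be completed in exact arithmetic, so it has made $\Oh(nh^4)$ calls. Each call moves an anchor by at most $K$. Hence all anchors and working states have norm at most $K$, and the linear coefficients have norm at most $K^{\Oh(h)}$. One level of the recursion therefore amplifies errors by at most $K^{\Oh(h)}$, and all levels together by at most $K^{\Oh(h^2)}$. With $\Oh(dh^3+\beta)$ binary places, the next step also stays within the permitted inaccuracies, and $x$ is obtained with error $2^{-\beta}$. Each step takes time $(dh)^{\Oh(1)}$.
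\end{proof}

\subsection{Following the path}

\begin{lemma}\label{lem:phase}
Let $t$ be a power of two with a polynomially bounded exponent. Suppose we are given floating-point numbers $\tilde x_i$ with $\Oh(\beta)$ significant bits that approximate a $t$-central vector with relative error $2^{-\beta/2}$. Then such an approximation of a $2t$-central vector can be computed in time $k^{\Oh(1)}\cdot\Ot(nL)$.
\end{lemma}
\begin{proof}
Let $x$ be the $t$-central vector and $s$ its witness. Choose powers of two with $\xi_i\le\tilde x_i<2\xi_i$. Build the rounded network, and put $c=\Xi c^{2t}$. By~\eqref{eq:gap}, $\|c\|_1\le5N$.

Read off parameters from $\Xi^{-1}\tilde x$ in the rounded network, and let $x^0\in U$ be the vector they generate. It is within $K2^{-\beta/2}$ of $\Xi^{-1}x$, so $x^0\in[\frac12,3]^N$. The vector $\Xi(s+c^{2t}-c^t)$ lies in $c+(\Xi^{-1}W)^\perp$. Its entries are at least $1/5$, and by~\eqref{eq:gap} their sum is at most $4.5N$. By~\eqref{eq:close} for the complements, there is a vector $s^0\in c+U^\perp$ with entries at least $1/8$ and sum at most $5N$.

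For $y\in U$ we have $f(y)=\sum_i(s^0_iy_i+\varphi(y_i))$. Since $1/s^0_i\in[1/\rho,\rho]$, the $i$-th term is at least $1+\ln s_i^0\ge-2$. Also $f(x^0)\le16N$. So Lemma~\ref{lem:center} applies. It yields $x^1\in U$ and $s^1=c-g\in c+U^\perp$ with
\begin{equation}\label{eq:cent}
[x^1_i]\cdot|\varphi'(x_i^1)+s_i^1|\le\tfrac14\qquad\text{for all }i.
\end{equation}

We claim that $x^1\in[1/\rho,\rho]^N$. The numbers $\sigma_i=(s^0_i-s^1_i)(x^1_i-x^0_i)$ sum to zero, because $s^0-s^1\in U^\perp$ and $x^1-x^0\in U$. There are three cases.
\begin{itemize}
\item If $x_i^1\in[1/\rho,\rho]$, then~\eqref{eq:cent} says $\frac34\le x_i^1s_i^1\le\frac54$, so $\sigma_i\ge-\frac54-3s_i^0$. These terms sum to at least $-17N$.
\item If $x_i^1<1/\rho$, then $s^1_i\ge\frac34\rho$, so $\sigma_i\ge(750N-5N)(\frac12-\frac1\rho)>17N$.
\item If $x_i^1>\rho$, then $s^1_i\le\frac5{4\rho}$, so $\sigma_i\ge(\frac18-\frac5{4\rho})(\rho-3)>17N$.
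\end{itemize}
Hence only the first case occurs.

By~\eqref{eq:close}, moving $x^1$ and $s^1$ by at most $K2^{-\beta}$ takes them into $\Xi^{-1}W$ and $c+(\Xi^{-1}W)^\perp$, respectively. The products of corresponding entries stay in $[\frac12,2]$. Undoing the scaling gives a $2t$-central vector. We know it with relative error $K2^{-\beta}$, which is at most $2^{-\beta/2}$ when $C$ is large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lp}]
Start with $t=1$ and $\tilde x=\mathbf 1$. Apply Lemma~\ref{lem:phase} until $t\ge2^\beta\cdot4N^2\Delta^2$. This takes $\Ot(nL)$ phases, and hence time $k^{\Oh(1)}\cdot\Ot(n^2L^2)$.

By Lemma~\ref{lem:end}, we now have $B=\{i:\tilde x_i>1/(4N\Delta)\}$. If $\tau\notin B$, we report that the system is infeasible. Otherwise $\tilde x_B$ approximates a positive vector $x'\in\ker M[\cdot,B]$ with relative error $\Oh(2^{-\beta/2})$.

Choose $\xi$ as in Lemma~\ref{lem:phase}, and build the scaled and the rounded network for $M[\cdot,B]$. Read off parameters from $\Xi^{-1}\tilde x_B$ in the rounded network. Feed them to the scaled network in exact arithmetic. The resulting vector lies in $\Xi^{-1}\ker M[\cdot,B]$ and is within $K2^{-\beta/2}<\frac12$ of $\Xi^{-1}x'$, whose entries exceed $\frac12$. It is therefore positive, and after unscaling it is the required vector of $W$ with support $B$.

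The weights in this last step have $\Ot(nL)$ bits. By Lemma~\ref{lem:elim}(c), each of the $\Oh(\log n)$ levels adds $\Ot(knL)$ bits to the numerators and the common denominator of a state. So the exact evaluation takes time $k^{\Oh(1)}\cdot\Ot(n^2L)$.
\end{proof}

\section{Conclusions}\label{sec:concl}

For integer matrices of low treewidth, the significant digits of a solution can be found almost as quickly as a solution over a finite field, however badly the system is conditioned. For linear programs with short coefficients, we matched the worst-case length of the exact solution. We close with the questions that these results leave open.

By Corollary~\ref{cor:apps}, an optimal basis can be verified in almost linear time, yet we need quadratic time to solve the program. An improvement would have to avoid visiting every variable at each of the $\Theta(nL)$ scales.

\smallskip\noindent\textbf{Q1.} Can the feasibility of a linear program of treewidth $k$ be decided in $k^{\Oh(1)}\cdot(nL)^{2-\varepsilon}$ bit operations for some $\varepsilon>0$? \smallskip

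We did not try to reduce the exponent of $k$. In Theorem~\ref{thm:sys} most of it comes from lattice reduction, and it is too large to give anything for planar graphs.

\smallskip\noindent\textbf{Q2.} Can all signs of the solution of a planar system with small integer entries be found in subquadratic time? \smallskip

Our lists work because the coordinates in a subtree are linear in its state. Entries of the inverse instead depend on the rest of the matrix through polynomials of degree $\Oh(k)$.

\smallskip\noindent\textbf{Q3.} Can the diagonal of $A^{-1}$ be computed with small relative error in $k^{\Oh(1)}\cdot(nL)^{1+\delta}$ bit operations?

\end{document}
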